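\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{The Phase Transition in Two-Time-Scale Stochastic Approximation:\\
A Short Proof from One Weighted Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lp}[2]{\lVert #2\rVert_{L^{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
Sarkar and Aggarwal recently determined the mean-square error of the slow
iterate in a normal form for nonlinear two-time-scale stochastic
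approximation. For stepsizes $\alpha_k\asymp k^{-a}$ and
$\beta_k\asymp k^{-1}$ and a remainder of order $1+\rho$, their main theorem
states that
\[
  \E\norm{Y_k}^2\le C\bigl(k^{-1}+k^{-a(1+\rho)}\bigr).
\]
Their proof cancels the linear influence of the fast iterate by Abel
summation. We prove the full theorem without any such cancellation. By the
triangle inequality, the linear part of the joint recursion contracts at the
slow rate in the norm $\kappa(\beta_k/\alpha_k)\norm{x}+\norm{y}$, and in
this norm both noise terms have size $\beta_k$. The usual estimate for a
single time scale then finishes the proof. We also give short proofs of their
lower bound, bias-tracking theorem and localized transfer theorem.
\end{abstract}

\section{Introduction}

In two-time-scale stochastic approximation (TTSA), two noisy recursions
\begin{equation}\label{eq:ttsa}
\begin{aligned}
  x_{k+1}&=x_k+\alpha_k\bigl(h(x_k,y_k)+\xi_{k+1}\bigr),\\
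  y_{k+1}&=y_k+\beta_k\bigl(g(x_k,y_k)+\zeta_{k+1}\bigr)
\end{aligned}
\end{equation}
run side by side, with $\beta_k$ much smaller than $\alpha_k$. The scheme
extends the Robbins--Monro method \cite{robbins,borkar} and covers iterate
averaging, actor--critic methods and many algorithms for bilevel
optimization.

Take $\alpha_k\asymp k^{-a}$ with $a\in(1/2,1)$ and $\beta_k\asymp k^{-1}$.
When $h$ and $g$ are linear and suitably stable, the slow iterate has
mean-square error $O(k^{-1})$, a rate that does not involve $a$
\cite{konda,kaledin,haque}. For nonlinear drifts, Doan \cite{doan} obtained
$O(k^{-2/3})$ and Chandak \cite{chandak} obtained $O(k^{-a})$. Han, Li, and
Zhang \cite{han} reached $O(k^{-1})$ under local linearity and showed by
example that a nonlinear slow drift can prevent it. Sarkar and Aggarwal
\cite{sa} then found the exact exponent for the \textbf{local normal form}
\begin{align}
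  X_{k+1}&=(I-\alpha_kA)X_k+\alpha_k\xi_{k+1},\label{eq:fast}\\
  Y_{k+1}&=(I-\beta_kB)Y_k+\beta_k\bigl(HX_k+R(X_k)+\zeta_{k+1}\bigr),
  \label{eq:slow}
\end{align}
in which $\norm{R(x)}\le L_R\norm{x}^{1+\rho}$. That exponent is
$\min\{1,a(1+\rho)\}$. Later work treats non-expansive maps \cite{sa2} and
constant stepsizes \cite{lamouri}.

The difficulty in the upper bound is the term $HX_k$. Its mean square can be
of order $k^{-a}$, yet it contributes only $O(k^{-1})$ to
$\E\norm{Y_k}^2$. The proof in \cite{sa}, the only proof of this theorem
known to us, solves \eqref{eq:fast} for $AX_k$, substitutes the result into
the unrolled slow recursion, and sums by parts. This prompts a question:
\begin{quote}
\emph{Does the sharp rate depend on an algebraic cancellation between the two
recursions, or do the norms of their coefficients already force it?}
\end{quote}
We show that the norms suffice.

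\paragraph{One norm for both iterates.}
Measure a state $(x,y)$ at time $k$ by
\begin{equation}\label{eq:intro-norm}
  \kappa\,\frac{\beta_k}{\alpha_k}\norm{x}+\norm{y}.
\end{equation}
If $\norm{I-\alpha_kA}\le1-\lambda\alpha_k$, one step of the linear dynamics
removes at least $\kappa\lambda\beta_k\norm{x}$ from the first summand. The
coupling adds at most $\beta_k\norm{H}\norm{x}$ to the second. Once
$\kappa\ge2\norm{H}/\lambda$, half of the decrease pays for the coupling, and
the pair contracts at the slow rate.

\paragraph{Why this gives the rate.}
In the norm \eqref{eq:intro-norm}, the fast noise $\alpha_k\xi_{k+1}$ has
size of order $\beta_k$, as does the slow noise. Thus $(X_k,Y_k)$ can be
estimated as a single recursion with stepsize $\beta_k$. Its martingale
noise contributes $k^{-1}$ to the mean square, and its input $R(X_k)$
contributes $k^{-a(1+\rho)}$. Table~\ref{tab:routes} compares this with
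earlier treatments of the linear coupling.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.29\textwidth}p{0.63\textwidth}}
\toprule
Method & What is estimated in order to control $HX_k$\\
\midrule
Abel summation \cite{sa} &
Coefficients built from $HA^{-1}$ and the slow transition matrices, their
differences, two boundary terms, and an interior sum in three cases\\[1mm]
Moment recursions \cite{kaledin,haque,han} &
A matrix recursion for $\E[X_kY_k^\top]$, fed by the fast moments and then
inserted into a recursion for the slow moments\\[1mm]
Expansion in the noise \cite{polyak,konda,butyrin} &
A leading martingale and remainders involving products of transition
matrices\\[1mm]
This paper &
One deterministic step, by the triangle inequality
(Lemma~\ref{lem:norm})\\
\bottomrule
\end{tabular}
\caption{Treatments of the linear coupling. The papers in the two middle rows
concern other models, and several also identify limit laws. Only the method
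is being compared.}
\label{tab:routes}
\end{table}

\paragraph{Technical novelty.}
The rates, the lower-bound example and the bias tracker are due to
\cite{sa}; our contribution is the proof. Its ingredients have precedents.
Writing the slow iterate as a weighted sum of the driving noises goes back to
Polyak and Juditsky \cite{polyak} and Konda and Tsitsiklis \cite{konda}.
Weighted sums of norms are a standard way to show that a cascade of
contractions contracts; see Sontag \cite{sontag}. The closest device in TTSA
is Doan's Lyapunov function, of the form
$\norm{y}^2+(\beta_k/\alpha_k)\norm{x}^2$ \cite{doan}. It assigns the fast
noise a squared size of $\alpha_k\beta_k$, which is too large for the present
purpose. We put the weight $\beta_k/\alpha_k$ on the unsquared norm and use
it only to bound deterministic transition matrices. We are not aware of an
earlier derivation of the rate along these lines.

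\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We prove the main theorem of \cite{sa}, including its fast-moment
bounds, for the whole range of parameters. The complete proof is in
Appendices~\ref{app:det} and~\ref{app:upper}. It consists of a one-step
inequality, one induction and two power sums. It needs no summation by parts,
matrix inverse, cross-moment or case distinction.
\item We derive the bias-tracking and transfer theorems of \cite{sa} from the
same linear estimate, and the lower bound from a scalar comparison. These
three arguments play no part in the proof of the main theorem.
\end{enumerate}

\section{Local normal form}

Let $\{\mathcal F_k\}_{k\ge0}$ be a filtration. We write $\norm{\cdot}$ for
Euclidean and operator norms, and $\Lp{p}{Z}=(\E\norm{Z}^p)^{1/p}$. Given
$a\in(1/2,1)$, $k_0\ge2$ and $\alpha_*,\beta_*>0$, set
\[
  \bar k=k+k_0,\qquad
  \alpha_k=\alpha_*\bar k^{-a},\qquad
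  \beta_k=\beta_*\bar k^{-1},\qquad
  q_k=\beta_k/\alpha_k .
\]
The ratio $q_k$ decreases in $k$. The iterates $X_k\in\R^{d_x}$ and
$Y_k\in\R^{d_y}$ follow \eqref{eq:fast}--\eqref{eq:slow}, with fixed matrices
$A,B,H$ of the appropriate sizes. All initial values in this paper are
deterministic.

\begin{assumption}[Stability and noise]\label{ass:stab}
For some $\lambda,b>0$ and all $k\ge0$,
\begin{equation}\label{eq:contract}
  \norm{I-\alpha_kA}\le1-\lambda\alpha_k,\qquad
  \norm{I-\beta_kB}\le1-b\beta_k,\qquad
  \frac1{\bar k}\le\frac{\lambda\alpha_k}{2}.
\end{equation}
The vectors $\xi_{k+1}$ and $\zeta_{k+1}$ are $\mathcal F_{k+1}$-measurable
with conditional mean zero given $\mathcal F_k$. For some $\sigma<\infty$
they satisfy $\Lp4{\xi_{k+1}}\le\sigma$ and $\Lp2{\zeta_{k+1}}\le\sigma$.
\end{assumption}

\begin{assumption}[Remainder regularity]\label{ass:rem}
The map $R:\R^{d_x}\to\R^{d_y}$ is measurable, and
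$\norm{R(x)}\le L_R\norm{x}^{1+\rho}$ for all $x$, where $\rho\in[0,1]$.
\end{assumption}

\begin{assumption}[Slow contraction strength]\label{ass:strength}
We have $b\beta_*>1/2$.
\end{assumption}

We use three exponents:
\[
  r=\min\{1,b\beta_*\}\in(1/2,1],\qquad
  s=a(1+\rho),\qquad
  \delta=\min\{1,s\}.
\]
The letter $C$ stands for a finite constant determined by
$A,B,H,L_R,\lambda,b,\alpha_*,\beta_*,k_0,a,\rho,\sigma$, the initial values,
and any further constants in the hypotheses of the statement at hand.

\begin{remark}[Relation to the original hypotheses]
The hypotheses of \cite[Section~2]{sa} imply ours. The moment bounds there
are conditional. The last inequality in \eqref{eq:contract} follows from
their standing requirement $2a/\bar k\le\lambda\alpha_k/2$ on the offset
$k_0$, since $2a>1$. Our $\alpha_*,\beta_*$ are their $\alpha_0,\beta_0$;
here $\alpha_0,\beta_0$ denote the stepsizes at $k=0$.
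\end{remark}

\section{Main results}

The following is the main theorem of Sarkar and Aggarwal
\cite[Theorem~3.1]{sa}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:stab}--\ref{ass:strength}, for all $k\ge0$,
\[
  \E\norm{Y_k}^2\le C\bigl(\bar k^{-1}+\bar k^{-a(1+\rho)}\bigr),\qquad
  \E\norm{X_k}^2\le C\alpha_k,\qquad
  \E\norm{X_k}^{2+2\rho}\le C\alpha_k^{1+\rho}.
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}[Time-varying coefficients]
The proof uses $A,B,H$ only through \eqref{eq:contract} and an upper bound on
$\norm{H}$. It therefore applies unchanged to deterministic sequences
$A_k,B_k,H_k$ that satisfy \eqref{eq:contract} and
$\sup_k\norm{H_k}<\infty$, however irregularly they vary. Summation by parts
would require control of the increments of $H_kA_k^{-1}$.
\end{remark}

Theorem~\ref{thm:upper} gives the rate $k^{-1}$ when $a(1+\rho)\ge1$ and the
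rate $k^{-a(1+\rho)}$ otherwise. The example of \cite[Theorem~3.4]{sa} shows
that both are attained.

\begin{theorem}[Scalar lower bound]\label{thm:lower}
Take $d_x=d_y=1$, $X_0=Y_0=0$, $A=\lambda$, $B=b$, $H=0$,
$R(x)=\ell|x|^{1+\rho}$ and $\zeta_k=\tau\eta_k$, where $\ell,\tau\ge0$ and
all the $\xi_k,\eta_k$ are independent standard Gaussians. If
$\lambda\alpha_k$ and $b\beta_k$ lie in $(0,1/2]$ for all $k$, then there is
$c_0>0$, independent of $k,\ell,\tau$, such that
\[
  \E Y_k^2\ge c_0\bigl(\ell^2\bar k^{-a(1+\rho)}+\tau^2\bar k^{-1}\bigr),
  \qquad k\ge2.
\]
\end{theorem}

We prove this in Appendix~\ref{app:lower}.

\subsection{Online bias tracking in the normal form}

To remove the slower term, \cite{sa} keeps \eqref{eq:fast} and subtracts a
running average of the remainder from the slow update:
\begin{align}
  M_{k+1}&=(1-\gamma_k)M_k+\gamma_kR(X_k),\label{eq:tracker}\\
  \widetilde Y_{k+1}&=(I-\beta_kB)\widetilde Y_k
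    +\beta_k\bigl(HX_k+R(X_k)-M_k+\zeta_{k+1}\bigr).\label{eq:corrected}
\end{align}

\begin{theorem}[Bias tracking]\label{thm:bias}
Let Assumptions~\ref{ass:stab}--\ref{ass:strength} hold, and let
$\gamma_k=\gamma_*\bar k^{-c}\in(0,1]$ with $0\le c<1$ and $c\le(1+s)/2$.
Then, for all $k\ge0$,
\[
  \E\norm{M_k}^2\le C\bar k^{-s},\qquad
  \E\norm{\widetilde Y_k}^2\le C\bar k^{-1}.
\]
\end{theorem}

See Appendix~\ref{app:bias} for the proof. The statement contains
\cite[Theorem~3.7]{sa}, which assumes $a<c<\min\{1,(1+s)/2\}$. It also allows
$c=a$, so the tracker does not need a time scale of its own.

\section{Localized transfer to nonlinear TTSA}

For the general scheme \eqref{eq:ttsa}, let $x^*(y)$ solve $h(x^*(y),y)=0$,
and let $y^*$ be the slow equilibrium. In \cite[Section~4]{sa}, the errors
$X_k=x_k-x^*(y_k)$ and $Y_k=y_k-y^*$ are modelled by a perturbed normal form.

\begin{assumption}[Perturbed normal form]\label{ass:pert}
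For a fixed matrix $C_\zeta$ and random vectors $p_{k+1},d_k,e_k$,
\begin{align*}
  X_{k+1}&=(I-\alpha_kA)X_k+\alpha_k(\xi_{k+1}+p_{k+1})
           +\beta_k(C_\zeta\zeta_{k+1}+d_k),\\
  Y_{k+1}&=(I-\beta_kB)Y_k+\beta_k\bigl(HX_k+R(X_k)+\zeta_{k+1}+e_k\bigr).
\end{align*}
Assumptions~\ref{ass:stab}--\ref{ass:strength} hold, and for some $K_0$ and
all $k\ge0$,
\[
  \E\norm{X_k}^{2+2\rho}\le K_0\alpha_k^{1+\rho},\qquad
  \Lp2{p_{k+1}}+\Lp2{e_k}\le K_0\bar k^{-\delta/2},\qquad
  \Lp2{d_k}\le K_0\bar k^{-a/2}.
\]
\end{assumption}

\begin{theorem}[Localized transfer]\label{thm:transfer}
Assumption~\ref{ass:pert} implies
$\E\norm{Y_k}^2\le C(\bar k^{-1}+\bar k^{-a(1+\rho)})$ for all $k\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. Since $\delta\ge a$,
Assumption~\ref{ass:pert} follows from \cite[Assumption~4.1]{sa}, so we
recover \cite[Theorem~4.2]{sa}. Conditions on $h$ and $g$ under which the
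assumption holds are given in \cite[Propositions~4.3 and~4.4]{sa}; we neither
use nor reprove them.

\section{Proof ideas}

\paragraph{The linear dynamics.}
Multiply the norm \eqref{eq:intro-norm} by $\bar k^r$. The resulting norm
never increases along the noiseless linear dynamics
(Lemma~\ref{lem:norm}). Hence an impulse $(\alpha_jx,\beta_jy)$ added at step
$j$ moves $Y_k$ by at most
\[
  C\,\bar k^{-r}\,\bar j^{\,r-1}\bigl(\norm{x}+\norm{y}\bigr).
\]
Impulses to the fast and slow recursions receive the same weight.

\paragraph{Adding up the impulses.}
By linearity, $Y_k$ is the sum of these responses
(Lemma~\ref{lem:linear}). The responses to the noise are orthogonal in $L^2$,
so their squares add and give $\bar k^{-1}$. The responses to $R(X_j)$ are
added by Minkowski's inequality. The weighted norm need not come from an
inner product, because orthogonality is used only afterwards, in the
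Euclidean norm.

\paragraph{The size of the remainder.}
It remains to show that $\Lp2{R(X_k)}\le C\bar k^{-s/2}$. The quantity
$\Lp4{X_k}^2$ obeys the same kind of recursion as a variance, so one
induction gives all the fast moments we need (Lemma~\ref{lem:fast}).

\section{Conclusion and Discussion}

Weighting the fast error by $\beta_k/\alpha_k$ reduces the normal form to a
recursion with one stepsize. The two terms in the rate of \cite{sa} are then
the usual responses of such a recursion to martingale noise and to a decaying
input.

The argument relies on a linear part that is deterministic and block
triangular. Feedback from the slow iterate is covered only through the moment
bounds of Assumption~\ref{ass:pert}, as in \cite{sa}. Also, a norm bound does
not identify the limiting covariance. For that purpose the effective noise
$\zeta_{k+1}+HA^{-1}\xi_{k+1}$, which Abel summation exhibits, remains the
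relevant object.

\newpage
\appendix

\section{Deterministic estimates}\label{app:det}

Convexity of $z\mapsto z^{-t}$ and comparison with an integral give,
respectively,
\begin{align}
  (1-t/\bar k)\,\bar k^{-t}&\le(\bar k+1)^{-t}
     &&(t\ge0),\label{eq:tangent}\\
  \sum_{j=0}^{k-1}\bar j^{\,\theta-1}&\le\bar k^{\theta}/\theta
     &&(0<\theta\le1).\label{eq:power}
\end{align}
Put $\kappa=1+2\norm{H}/\lambda$. On $\R^{d_x}\times\R^{d_y}$ define linear
maps $T_k$ and norms $N_k$ by
\[
  T_k(x,y)=\bigl((I-\alpha_kA)x,\ (I-\beta_kB)y+\beta_kHx\bigr),\qquad
  N_k(x,y)=\bar k^{r}\bigl(\kappa q_k\norm{x}+\norm{y}\bigr).
\]

\begin{lemma}[The weighted norm does not increase]\label{lem:norm}
If \eqref{eq:contract} holds, then $N_{k+1}(T_k(x,y))\le N_k(x,y)$ for all
$k,x,y$.
\end{lemma}

\begin{proof}
Let $(x',y')=T_k(x,y)$. Since $q_{k+1}\le q_k$ and
$\beta_k\norm{H}\le\kappa q_k\lambda\alpha_k/2$,
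\begin{align*}
  \kappa q_{k+1}\norm{x'}+\norm{y'}
  &\le(1-\lambda\alpha_k)\,\kappa q_k\norm{x}
     +\beta_k\norm{H}\norm{x}+(1-b\beta_k)\norm{y}\\
  &\le(1-\lambda\alpha_k/2)\,\kappa q_k\norm{x}+(1-b\beta_k)\norm{y}.
\end{align*}
Both $\lambda\alpha_k/2$ and $b\beta_k$ are at least $r/\bar k$. So the last
line is at most $(1-r/\bar k)\bar k^{-r}N_k(x,y)$, which by
\eqref{eq:tangent} is at most $(\bar k+1)^{-r}N_k(x,y)$.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

Inequality \eqref{eq:smooth} below is known, with the better constant $3$
\cite{pinelis,rio}; see \cite[Lemma~5]{kong} for its use in stochastic
approximation. We include a direct proof.

\begin{lemma}[Fast moments]\label{lem:fast}
Under Assumption~\ref{ass:stab}, the recursion \eqref{eq:fast} satisfies
$\Lp4{X_k}^2\le K_X\alpha_k$ for all $k\ge0$, where
$K_X=\max\{\norm{X_0}^2/\alpha_0,\ 8\sigma^2/\lambda\}$.
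\end{lemma}

\begin{proof}
The claim holds at $k=0$. Assume it at $k$, and put $U=(I-\alpha_kA)X_k$ and
$V=\alpha_k\xi_{k+1}$. Square $\norm{U}^2+2\ip UV+\norm{V}^2$, and use
$|\ip UV|\le\norm U\norm V$ and
$4\norm U\norm V^3\le2\norm U^2\norm V^2+2\norm V^4$, to get
\[
  \norm{U+V}^4\le\norm U^4+4\norm U^2\ip UV+8\norm U^2\norm V^2+3\norm V^4.
\]
The second term on the right has mean zero, as $U$ is
$\mathcal F_k$-measurable. By Cauchy--Schwarz, the other three have total
mean at most $(\Lp4U^2+4\Lp4V^2)^2$. Thus
\begin{equation}\label{eq:smooth}
  \Lp4{U+V}^2\le\Lp4U^2+4\Lp4V^2.
\end{equation}
By \eqref{eq:contract} we have $0\le1-\lambda\alpha_k\le1$ and
$a/\bar k\le\lambda\alpha_k/2$. Using \eqref{eq:tangent} with $t=a$ in the
last step,
\[
  \Lp4{X_{k+1}}^2
  \le(1-\lambda\alpha_k)K_X\alpha_k+4\sigma^2\alpha_k^2
  \le(1-\lambda\alpha_k/2)K_X\alpha_k
  \le K_X\alpha_{k+1}.\qedhere
\]
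\end{proof}

\begin{lemma}[Linear recursion with inputs]\label{lem:linear}
Assume \eqref{eq:contract} and Assumption~\ref{ass:strength}. Let
$(X_0,Y_0)$ be deterministic and
\begin{equation}\label{eq:joint}
  (X_{j+1},Y_{j+1})=T_j(X_j,Y_j)
  +(\alpha_j\xi_{j+1},\beta_j\zeta_{j+1})+(\alpha_ju_j,\beta_jv_j),
\end{equation}
where $(\xi_{j+1},\zeta_{j+1})$ is a martingale difference sequence and
$u_j,v_j$ are arbitrary random vectors. Suppose that, for some
$\mu\in[0,1/2]$, some $K<\infty$ and all $j\ge0$,
\[
  \Lp2{\xi_{j+1}}+\Lp2{\zeta_{j+1}}\le K,\qquad
  \Lp2{u_j}+\Lp2{v_j}\le K\bar j^{-\mu}.
\]
Then $\Lp2{Y_k}\le C\bar k^{-\mu}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Fix $k$. For $0\le j\le k$, let $G_jw$ be the second component of
$T_{k-1}\cdots T_jw$, the empty product being the identity. Iterating
Lemma~\ref{lem:norm} gives $\bar k^r\norm{G_jw}\le N_j(w)$. Since
$q_{j+1}\alpha_j\le\beta_j$, $\kappa\ge1$ and $(\bar j+1)^r\le2\bar j^{\,r}$,
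it follows that for $j<k$,
\begin{equation}\label{eq:impulse}
  \bar k^r\norm{G_{j+1}(\alpha_jx,\beta_jy)}
  \le2\kappa\beta_*\,\bar j^{\,r-1}\bigl(\norm x+\norm y\bigr).
\end{equation}
By linearity of \eqref{eq:joint},
\[
  Y_k=G_0(X_0,Y_0)
     +\sum_{j<k}G_{j+1}(\alpha_j\xi_{j+1},\beta_j\zeta_{j+1})
     +\sum_{j<k}G_{j+1}(\alpha_ju_j,\beta_jv_j).
\]
The maps $G_j$ are linear and deterministic, so the terms of the first sum
are martingale differences and hence orthogonal in $L^2$. Apply Minkowski's
inequality to the second sum. Then \eqref{eq:impulse} yields
\begin{align*}
  \bar k^r\Lp2{Y_k}
  &\le N_0(X_0,Y_0)+2\kappa\beta_*K
    \Bigl[\Bigl(\sum_{j<k}\bar j^{\,2r-2}\Bigr)^{1/2}
          +\sum_{j<k}\bar j^{\,r-\mu-1}\Bigr]\\
  &\le N_0(X_0,Y_0)+2\kappa\beta_*K
    \Bigl[\frac{\bar k^{r-1/2}}{\sqrt{2r-1}}
          +\frac{\bar k^{r-\mu}}{r-\mu}\Bigr].
\end{align*}
The second line uses \eqref{eq:power}, which applies because $2r-1$ and
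$r-\mu$ lie in $(0,1]$. Divide by $\bar k^r$ and recall that
$\mu\le1/2<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\Lp2{X_k}\le\Lp{2+2\rho}{X_k}\le\Lp4{X_k}$, Lemma~\ref{lem:fast} gives
both bounds on $X_k$. With $K_R=L_R(K_X\alpha_*)^{(1+\rho)/2}$, it also gives
\begin{equation}\label{eq:R}
  \Lp2{R(X_k)}\le L_R\Lp{2+2\rho}{X_k}^{1+\rho}\le K_R\bar k^{-s/2}.
\end{equation}
The normal form is \eqref{eq:joint} with $u_j=0$ and $v_j=R(X_j)$.
Lemma~\ref{lem:linear} with $\mu=\delta/2$ therefore shows that
$\E\norm{Y_k}^2\le C\bar k^{-\delta}\le C(\bar k^{-1}+\bar k^{-s})$.
\end{proof}

\section{Proof of online bias tracking}\label{app:bias}

Here a cancellation is built into the algorithm. We express it by a
substitution, which is a one-step version of the second Abel transform in
\cite{sa}.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $m_k=\Lp2{M_k}$. By \eqref{eq:tracker} and \eqref{eq:R},
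\[
  m_{k+1}\le(1-\gamma_k)m_k+\gamma_kK_R\bar k^{-s/2}.
\]
In particular $m_k\le\max\{m_0,K_R\}$. As $c<1$, there is $k_1$ such that
$s/\bar k\le\gamma_k$ for $k\ge k_1$. Put
$D=2\max\{m_0,K_R\}(k_1+k_0)^{s/2}$. Then $m_k\le D\bar k^{-s/2}$ for
$k\le k_1$. If this bound holds at some $k\ge k_1$, then $K_R\le D/2$ and
\eqref{eq:tangent} give
\[
  m_{k+1}\le(1-\gamma_k/2)D\bar k^{-s/2}\le D(\bar k+1)^{-s/2}.
\]
This proves the bound on $M_k$.

Next put $\omega_k=\beta_k/\gamma_k$ and $Z_k=\widetilde Y_k-\omega_kM_k$.
By \eqref{eq:tracker}, $\beta_k(R(X_k)-M_k)=\omega_k(M_{k+1}-M_k)$, so
\eqref{eq:corrected} becomes
\[
  Z_{k+1}=(I-\beta_kB)Z_k+\beta_k(HX_k+\zeta_{k+1}+v_k),\qquad
  v_k=\frac{\omega_k-\omega_{k+1}}{\beta_k}M_{k+1}-\omega_kBM_k.
\]
Inequality \eqref{eq:tangent} with $t=1-c$ gives
$0\le\omega_k-\omega_{k+1}\le\omega_k/\bar k$. Hence
\[
  \Lp2{v_k}+\Lp2{\omega_kM_k}\le C\bar k^{c-1-s/2}\le C\bar k^{-1/2}.
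\]
Lemma~\ref{lem:linear}, applied to $(X_k,Z_k)$ with $u_k=0$ and $\mu=1/2$,
yields $\Lp2{Z_k}\le C\bar k^{-1/2}$. The same bound follows for
$\widetilde Y_k=Z_k+\omega_kM_k$.
\end{proof}

\section{Proof of the localized transfer theorem}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The recursion in Assumption~\ref{ass:pert} has the form \eqref{eq:joint},
with fast noise $\xi_{k+1}+q_kC_\zeta\zeta_{k+1}$ and inputs
\[
  u_k=p_{k+1}+q_kd_k,\qquad v_k=R(X_k)+e_k.
\]
The new fast noise is a martingale difference, and it is bounded in $L^2$
because $q_k\le q_0$. Moreover,
$\Lp2{q_kd_k}\le C\bar k^{a/2-1}\le C\bar k^{-1/2}$, and the assumed moment
bound on $X_k$ gives $\Lp2{R(X_k)}\le C\bar k^{-s/2}$. Thus
$\Lp2{u_k}+\Lp2{v_k}\le C\bar k^{-\delta/2}$, and Lemma~\ref{lem:linear} with
$\mu=\delta/2$ gives the result.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

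As in \cite{sa}, we separate the mean created by $R$ from the variance
created by the slow noise. A single comparison replaces the estimates of
products over time windows used there.

\begin{lemma}[Scalar comparison]\label{lem:compare}
Let $z_j\ge0$ for some index $j$. Suppose that
$z_{k+1}\ge(1-h_k)z_k+h_kf_k$ for $k\ge j$, where $h_k\in(0,1]$ and
$f_k\ge0$ is nonincreasing. Then $z_k\ge h_jf_k$ for all $k>j$.
\end{lemma}

\begin{proof}
First, $z_{j+1}\ge h_jf_j\ge h_jf_{j+1}$. If $z_k\ge h_jf_k$, then both $z_k$
and $f_k$ are at least $h_jf_k$, and so
$z_{k+1}\ge h_jf_k\ge h_jf_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $Y_k=\ell P_k+\tau S_k$, where $P_0=S_0=0$ and
\[
  P_{k+1}=(1-b\beta_k)P_k+\beta_k|X_k|^{1+\rho},\qquad
  S_{k+1}=(1-b\beta_k)S_k+\beta_k\eta_{k+1}.
\]
Since $S_k$ is centered and independent of $P_k$,
\begin{equation}\label{eq:split}
  \E Y_k^2\ge\ell^2(\E P_k)^2+\tau^2\,\E S_k^2.
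\end{equation}
From $(1-t)^2\ge1-2t$ we obtain
\[
  \E X_{k+1}^2\ge(1-2\lambda\alpha_k)\E X_k^2+\alpha_k^2,\qquad
  \E S_{k+1}^2\ge(1-2b\beta_k)\E S_k^2+\beta_k^2.
\]
Apply Lemma~\ref{lem:compare} with $j=0$, taking $(h_k,f_k)$ to be
$(2\lambda\alpha_k,\alpha_k/(2\lambda))$ and then $(2b\beta_k,\beta_k/(2b))$.
This gives $\E X_k^2\ge\alpha_0\alpha_k$ and $\E S_k^2\ge\beta_0\beta_k$ for
$k\ge1$. As $X_k$ is a centered Gaussian variable,
\[
  \E|X_k|^{1+\rho}\ge c_1\bar k^{-s/2}\quad(k\ge1),\qquad
  c_1=(\alpha_0\alpha_*)^{(1+\rho)/2}\,\E|\xi_1|^{1+\rho}.
\]
Now apply the lemma to $z_k=\E P_k$ with $j=1$, $h_k=b\beta_k$ and
$f_k=c_1\bar k^{-s/2}/b$. It gives $\E P_k\ge c_1\beta_1\bar k^{-s/2}$ for
$k\ge2$. Inserting these bounds into \eqref{eq:split} proves the theorem with
$c_0=\min\{c_1^2\beta_1^2,\ \beta_0\beta_*\}$.
\end{proof}

\end{document}
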